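# Unsecured Credit without Reverse Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clausen and Strub (2020) proved that a borrower who can default satisfies an Euler equation at every optimal debt choice other than the risk-free credit limit. The model has IID endowments with a positive density, interior consumption and a loose no-Ponzi bound. We give a simpler proof in the same setting. The endowment shock makes the continuation value differentiable at every debt level other than the risk-free limit, optimal or not. Only the default cut-off remains, and two inequalities determine its derivative. The proof needs no Reverse Calculus, implicit function theorem, measurable selection theorem or Leibniz rule for moving boundaries.

*Keywords:* first-order conditions; unsecured credit; envelope theorems; non-convex dynamic programming

## 1 Introduction

A borrower weighs the revenue from one more promise against the cost of keeping it. If he can default, both depend on his own future behaviour. His Euler equation then involves the derivatives of a bond price and a continuation value, and neither can be assumed to exist.

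Clausen and Strub (2020), henceforth CS, showed that these derivatives exist at optimal choices, except at the risk-free credit limit. Their setting is a version of Arellano's (2008) model with IID endowments, a positive density and interior consumption. We regard this result, their Theorem 2, as their main theorem, since it needs the most of their machinery. We give a simpler proof of all its conclusions.

**Obstacles to first-order conditions.** There are two difficulties. First, the price and the continuation value might have *kinks that cancel*, so that a differentiable objective would say nothing about either. Second, the default cut-off is *defined implicitly* by a value function that need not be differentiable.

CS bound the cut-off using the implicit function theorem. They then bound the continuation value by an integral over a moving domain, which they differentiate using a measurable selection theorem and the Leibniz rule. Their Differentiable Sandwich Lemma makes the objective differentiable. Finally, four applications of their Reverse Calculus rules pass differentiability back to its components.

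**Techniques.** Our first observation is that the first difficulty never arises. The value of repaying depends only on cash on hand, and has at most countably many kinks. Next period's cash has a density, so it misses them with probability one. Dominated convergence then differentiates the continuation value directly, away from the risk-free limit.

Our second observation is that there is no need to solve for the cut-off or for a support function. Treat debt and the cut-off as independent variables. Some pairs are certainly honoured, because the borrower could repay without changing his next loan. Others cannot be honoured, because they would improve on the optimal contract. To first order, these two sets are disjoint open half-planes with a common boundary point. Their boundary lines therefore coincide. The slope of this line is the derivative of the cut-off, and the coincidence is the Euler equation.

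The ingredients have precedents. Holding a future choice fixed is the device of Benveniste and Scheinkman (1979), and our repayment test is the "pessimistic borrower" of CS. Our Tangency Lemma is an implicit form of their sandwich lemma. Deducing countably many kinks from a monotone policy goes back to Dechert and Nishimura (1983). Shocks are a familiar source of smoothness; see Blume, Easley and O'Hara (1982), Nishimura, Rudnicki and Stachurski (2006), and Ma and Stachurski (2017). Unlike the last of these, we do not differentiate the density. Our contribution is to combine these ideas so that Reverse Calculus becomes unnecessary.

**Outline.** Section 2 proves three short lemmas. Section 3.1 uses the first two to prove the main theorem. Sections 3.2 and 3.3 use the third to shorten the proofs of the other first-order conditions in CS. Section 4 concludes. Appendix A proves two bounds that CS use without proof.

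## 2 Techniques

Primes denote derivatives and numerical subscripts on functions denote partial derivatives.

### 2.1 Tangency Lemma

The first lemma differentiates a function $Y$ using two tests, one for lying above its graph and one for lying below.

**Lemma 1** (Tangency Lemma). *Let $Y$ be a real function defined near $a\in\mathbb R$, and let $z=Y(a)$. Suppose $G$ and $\Phi$ vanish at $(a,z)$ and are differentiable there, with $G_2>0>\Phi_2$. Suppose also that for $(b,t)$ near $(a,z)$,*

$$G(b,t)>0\implies Y(b)\le t,\qquad \Phi(b,t)>0\implies Y(b)\ge t.$$

*Then $Y$ is differentiable at $a$, with $Y'(a)=-G_1/G_2=-\Phi_1/\Phi_2$.*

*Proof.* Put $k=-G_1/G_2$ and $\ell=-\Phi_1/\Phi_2$, and fix $\varepsilon>0$. Then

$$G(a+h,\,z+kh+\varepsilon|h|)=\varepsilon G_2|h|+o(h),\qquad \Phi(a+h,\,z+\ell h-\varepsilon|h|)=-\varepsilon\Phi_2|h|+o(h).$$

Both are positive for small $h\neq0$, so

$$\ell h-\varepsilon|h|\le Y(a+h)-z\le kh+\varepsilon|h|.$$

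Taking $h$ of both signs gives $|k-\ell|\le2\varepsilon$. As $\varepsilon$ is arbitrary, $k=\ell=Y'(a)$. □

### 2.2 Countable Kinks Lemma

Let $u:[0,\infty)\to[-\infty,\infty)$ be continuous, strictly increasing and strictly concave. Assume it is finite and differentiable on $(0,\infty)$, with $u'(0+)=\infty$. Then $u'$ is continuous and strictly decreasing on $(0,\infty)$. Set $u(c)=-\infty$ for $c<0$ and $u'(c)=\infty$ for $c\le0$.

Consider an agent with cash $w$ who picks a revenue $r$ and a continuation payoff $p$ from an arbitrary menu $\mathcal M$:

$$v(w)=\sup_{(r,p)\in\mathcal M}\,u(w+r)+p.$$

Suppose $v(w)$ is finite and attained with consumption $c=w+r$. The same item can be picked at any other cash level, so

$$v(w+\Delta)\ge v(w)+u(c+\Delta)-u(c)\qquad\text{for all }\Delta\in\mathbb R.\tag{1}$$

**Lemma 2** (Countable Kinks Lemma). *Suppose that at every $w$ in an open interval, $v(w)$ is finite and attained with consumption $c(w)>0$. Then $v'(w)=u'(c(w))$ at all but countably many points of the interval.*

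*Proof.* Take $\Delta>0$, and apply (1) at both $w$ and $w+\Delta$. By concavity,

$$u'\big(c(w)+\Delta\big)\le\frac{v(w+\Delta)-v(w)}{\Delta}\le u'\big(c(w+\Delta)-\Delta\big).$$

Comparing the outer terms shows that $c(w)-2w$ is non-increasing. So $c$ has at most countably many discontinuities. At any other point $w$, these bounds force the difference quotients on both sides to converge to $u'(c(w))$. □

### 2.3 Gap Lemma

The last lemma is not needed for the main theorem. It repackages a standard fact about subderivatives (see Kruger, 2003).

**Lemma 3** (Gap Lemma). *Suppose $\phi=L+e_1+\dots+e_n$ near a point $\bar c$ of a normed space, where $L$ is differentiable at $\bar c$ and $e_i\ge0=e_i(\bar c)$ for each $i$. If $\bar c$ locally maximises $\phi$, then $L'(\bar c)=0$, and each $e_i$ is differentiable at $\bar c$ with derivative zero.*

*Proof.* Near $\bar c$ we have $0\le e_i(c)\le L(\bar c)-L(c)$. So $\bar c$ locally maximises $L$. Hence $L'(\bar c)=0$, and the right side is $o(\|c-\bar c\|)$. □

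In the notation of CS, their sandwich lemma is the case $F-U=(L-U)+(F-L)$. Their reverse summation rule is the case $0=(f+g-H)+(F-f)+(G-g)$.

## 3 Applications

### 3.1 Unsecured Credit

The model descends from Eaton and Gersovitz (1981) and Arellano (2008). Mateos-Planas, McCrary, Ríos-Rull and Wicht (2022) study generalised Euler equations in models of this kind. Our benchmark is the proof in CS, the only earlier proof of the theorem that we know.

**Model.** A borrower has the utility function $u$ of Section 2.2 and discount factor $\beta\in(0,1)$. His endowment $x$ is IID on $[x_{\min},x_{\max}]$, where $0<x_{\min}<x_{\max}$. Its distribution function $F$ has density $f=F'>0$ in the interior of this interval.

Default leads to autarky and a sanction $s\ge0$ in every period. Its value, assumed finite, is

$$A(x)=u(x-s)+\beta\bar A,\qquad \bar A=\mathbb E A(x).$$

The repayment value $V$, continuation value $W$, bond price $q$ and cut-off $y$ satisfy

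$$
\begin{aligned}
V(b,x)&=\sup_{a\le b_{\rm ponzi}}\,u\big(x-b+q(a)a\big)+\beta W(a),\\
W(b)&=\mathbb E\max\{A(x),V(b,x)\},\\
q(b)&=\beta\,[1-F(y(b))],\\
y(b)&=\min\big(\{x\in[x_{\min},x_{\max}]:V(b,x)\ge A(x)\}\cup\{x_{\max}\}\big).
\end{aligned}\tag{2}
$$

Like CS, we take as given a solution with $W$ finite and $V<\infty$, together with optimal debt and consumption policies $\hat a$ and $\hat c$ wherever $V$ is finite. The no-Ponzi bound is large; $b_{\rm ponzi}>x_{\max}/(1-\beta)$ suffices. The *risk-free limit* $b^*$ is the largest debt with $y(b^*)=x_{\min}$. We call $(b,x)$ a *repayment state* if $V(b,x)\ge A(x)$.

We assume that *consumption is interior*: zero consumption is never optimal in a repayment state. This is automatic if $u(0)=-\infty$. CS impose the Inada condition in order to have interior consumption, and we state that property as an explicit hypothesis. Their proof also needs $f>0$, when it inverts $F$.

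**Reformulation.** By (2), $V(b,x)=v(x-b)$, where $v$ is the non-decreasing function of Section 2.2 for the menu $\{(q(a)a,\beta W(a)):a\le b_{\rm ponzi}\}$. So (1) and Lemma 2 apply. Since $W\ge\bar A$, we have $V(0,x)\ge u(x)+\beta\bar A\ge A(x)$. Hence $b^*\ge0$, and $q=\beta$ on $(-\infty,b^*]$.

**Ingredients.** The first ingredient is essentially Arellano (2008, Propositions 2 and 3).

**Lemma 4.** *Let $b\neq b^*$. Then $V(b,x)<A(x)$ for $x<y(b)$, and $V(b,x)>A(x)$ for $x>y(b)$. If $b>b^*$, then $\hat c(b,x)<x-s$ in every repayment state $(b,x)$.*

*Proof.* The first inequality holds by the definition of $y$. Consider any repayment state $(b,x)$, and let $c=\hat c(b,x)$.

If $c\ge x-s$, the same loan yields consumption of at least $t-s$ at every endowment $t$. Since $W\ge\bar A$, the borrower then repays at every endowment, so $b\le b^*$.

If $c<x-s$, then for $t>x$, (1) and strict concavity give

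$$V(b,t)-V(b,x)\ge u(c+t-x)-u(c)>A(t)-A(x).$$

When $b>b^*$ only the second case can occur, which proves the claims for such $b$. Both cases imply repayment at higher endowments, so $b^*$ is always repaid. For $b<b^*$, therefore, $V(b,x)>V(b^*,x)\ge A(x)$ for all $x$. □

The second ingredient keeps us away from boundaries. CS assert the corresponding bound on marginal utility without proof, and use part (ii) tacitly. We prove both parts in Appendix A.

**Lemma 5.** *(i) $\hat c$ is bounded away from zero on every bounded set of repayment states. (ii) Every optimal debt choice $a$ satisfies $y(a)<x_{\max}$ and $a<b_{\rm ponzi}$.*

We can now prove Theorem 2 of CS. Our first assertion is stronger than theirs, which concerns optimal choices only.

**Theorem 1.** *In the model above, $W$ is differentiable at every $a\neq b^*$, with*

$$W'(a)=-\int_{y(a)}^{x_{\max}}u'(\hat c(a,x))f(x)\,dx.\tag{3}$$

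*Moreover, let $a=\hat a(b_0,x_0)$ be the optimal debt at any state with $c=\hat c(b_0,x_0)>0$. Then either*

*(i) $a=b^*$; or*

*(ii) $a<b^*$ and $u'(c)=-W'(a)$; or*

*(iii) $a>b^*$, the functions $y$ and $q$ are differentiable at $a$, and*

$$u'(c)\,[\,q(a)+q'(a)a\,]=-\beta W'(a),\tag{4}$$

*where, writing $z=y(a)$,*

$$q'(a)=-\beta f(z)\,y'(a),\qquad y'(a)=\frac{u'(\hat c(a,z))}{u'(\hat c(a,z))-u'(z-s)}.\tag{5}$$

(The accepted manuscript of CS prints (3) without the minus sign, which is needed because $W$ is non-increasing.)

*Proof.* **Step 1: The continuation value.** Fix $a\ne b^*$, and write $W(b)=\mathbb E\,g(b,x)$, where $g(b,x)=\max\{A(x),v(x-b)\}$. Since $v$ is monotone, it is continuous at $x-a$, as an extended-real function, for all but countably many $x$. By Lemmas 2 and 4, the following hold for all but countably many $x$:

- If $x<y(a)$, then $g(b,x)=A(x)$ for $b$ near $a$, so $g_1(a,x)=0$.
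- If $x>y(a)$, then $g(b,x)=v(x-b)$ for $b$ near $a$, and $g_1(a,x)=-u'(\hat c(a,x))$.

By Lemma 5(i), consumption is at least some $2\kappa>0$ in all repayment states with debt near $a$. For $b<b+h$ near $a$ with $h\le\kappa$,

$$0\le g(b,x)-g(b+h,x)\le u'(\kappa)\,h.$$

Indeed, this follows from (1) if $(b,x)$ is a repayment state, and otherwise both values equal $A(x)$. Thus the difference quotients of $g(\cdot,x)$ at $a$ are uniformly bounded and converge almost surely. Dominated convergence gives (3), including the measurability of its integrand.

**Step 2: Safe debt.** Suppose $a<b^*$ is optimal. Then $q=\beta$ near $a$, so the objective is differentiable at $a$ by Step 1. Setting its derivative to zero gives (ii).

**Step 3: Risky debt.** Suppose $a>b^*$ is optimal. Put $z=y(a)$ and $d=\hat c(a,z)$. By Lemmas 4 and 5, $x_{\min}<z<x_{\max}$ and $0<d<z-s$. For $(b,t)$ near $(a,z)$, define

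$$
\begin{aligned}
G(b,t)&=V(a,z)+u\big(d+(t-z)-(b-a)\big)-u(d)-A(t),\\
\Phi(b,t)&=u\big(x_0-b_0+\beta[1-F(t)]\,b\big)+\beta W(b)-V(b_0,x_0).
\end{aligned}
$$

Here $G$ is tomorrow's gain from repaying $b$ at endowment $t$ while keeping the loan chosen at $(a,z)$. The function $\Phi$ is today's gain from selling $b$ at the price of cut-off $t$.

By (1), $V(b,t)-A(t)\ge G(b,t)$. So $G(b,t)>0$ implies $y(b)\le t$.

If $y(b)\le t$, then $q(b)\ge\beta[1-F(t)]$. Since $0<b<b_{\rm ponzi}$, the optimality of $a$ then gives $\Phi(b,t)\le0$. So $\Phi(b,t)>0$ implies $y(b)>t$.

By construction, $\Phi(a,z)=0$ and $G(a,z)\ge0$. If $G(a,z)$ were positive, then $G(a,t)$ would be positive for some $t<z$, contradicting $y(a)=z$. So $G(a,z)=0$.

Both functions are differentiable at $(a,z)$, the second by Step 1, with

$$
\begin{aligned}
G_1&=-u'(d), & G_2&=u'(d)-u'(z-s)>0,\\
\Phi_1&=u'(c)q(a)+\beta W'(a), & \Phi_2&=-\beta u'(c)f(z)\,a<0.
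\end{aligned}
$$

By Lemma 1, $y$ is differentiable at $a$ with $y'(a)=-G_1/G_2$. Together with the chain rule for $q$, this is (5). The lemma also gives $\Phi_1+\Phi_2\,y'(a)=0$, which is (4). □

**Credit Limits.** Theorem 3 of CS is an immediate consequence.

**Corollary 1.** *Suppose $b^{**}>b^*$ maximises revenue $q(b)b$ over $b\le b_{\rm ponzi}$. Then every optimal choice $a$ as in Theorem 1 satisfies $a<b^{**}$.*

*Proof.* Suppose $a\ge b^{**}$. By (3), (4) and Lemma 5(ii), marginal revenue is positive at $a$. So $b^{**}$ raises strictly more revenue than $a$. Since also $W(b^{**})\ge W(a)$, the choice $a$ is not optimal. □

### 3.2 Non-Convex Dynamic Programming

With finitely many shocks there is no density to smooth out kinks, and we use Lemma 3 instead. Here and in Section 3.3, the saving over CS is modest: one inequality replaces their three-step recipe. Rincón-Zapatero (2020) proves a related envelope theorem for non-concave stochastic problems.

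Let $c\in\mathbb R^n$ be continuous, $d$ discrete, and $\theta$ a finite Markov chain with transition matrix $\pi$. Let $\beta>0$, and suppose the finite function $V$ satisfies

$$V(c,d,\theta)=\sup_{(c,\tilde c;\,d,\tilde d;\,\theta)\in\Gamma}u(c,\tilde c;d,\tilde d;\theta)+\beta\sum_\eta\pi_{\theta\eta}V(\tilde c,\tilde d,\eta),$$

where $u$ is differentiable in each of its first two arguments. Let $(\hat c,\hat d)$ be optimal at $(c,d,\theta)$, and let $(c_\eta,d_\eta)$ be optimal at $(\hat c,\hat d,\eta)$. Call $\hat c$ *interior* if this two-period plan stays feasible when $\hat c$ alone is changed slightly. The following is Theorem 5 of CS.

**Theorem 2.** *If $\hat c$ is interior, then whenever $\pi_{\theta\eta}>0$, the function $V(\cdot,\hat d,\eta)$ is differentiable at $\hat c$ with derivative $u_1(\hat c,c_\eta;\hat d,d_\eta;\eta)$. Moreover,*

$$-u_2(c,\hat c;d,\hat d;\theta)=\beta\sum_\eta\pi_{\theta\eta}\,u_1(\hat c,c_\eta;\hat d,d_\eta;\eta).$$

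*Proof.* Let $\ell_\eta(\tilde c)$ be the differentiable payoff from choosing $(c_\eta,d_\eta)$ at state $(\tilde c,\hat d,\eta)$. Apply Lemma 3 at $\hat c$ with

$$L(\tilde c)=u(c,\tilde c;d,\hat d;\theta)+\beta\sum_\eta\pi_{\theta\eta}\ell_\eta(\tilde c),\qquad e_\eta(\tilde c)=\beta\pi_{\theta\eta}\big[V(\tilde c,\hat d,\eta)-\ell_\eta(\tilde c)\big].\qquad\square$$

### 3.3 Stackelberg Duopoly

A leader produces $\xi$ at cost $C(\xi)$. A follower then produces $t\in[0,K]$ at cost $C_z(t)$, where each of finitely many types $z$ has probability $p_z>0$. Costs are twice differentiable and convex. Inverse demand $P$ is twice differentiable, concave and strictly decreasing. Given the best responses $r_z$, the leader maximises

$$\phi(\xi)=\sum_zp_z\,\xi P(\xi+r_z(\xi))-C(\xi).$$

The following is Theorem 1 of CS, with decreasing demand and positive quantities made explicit.

**Theorem 3.** *If the equilibrium quantities $\hat\xi$ and $r_z(\hat\xi)$ are positive, then $\phi$ and every $r_z$ are differentiable at $\hat\xi$. Writing $Q_z=\hat\xi+r_z(\hat\xi)$,*

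$$\sum_zp_z\big[P(Q_z)+P'(Q_z)\big(1+r_z'(\hat\xi)\big)\hat\xi\,\big]=C'(\hat\xi).$$

*Proof.* The follower's marginal profit $M(\xi,t)=P(\xi+t)+tP'(\xi+t)-C_z'(t)$ has $M_2<0$. If $r_z(\hat\xi)<K$, then Lemma 1 with $G=-M$ and $\Phi=M$ shows that $r_z$ is differentiable at $\hat\xi$. Put $\rho_z=r_z$ for these types and $\rho_z\equiv K$ for the others.

Let $L$ be the leader's profit against the responses $\rho_z$. Then $\phi=L+\sum_ze_z$, where by concavity

$$e_z(\xi)=p_z\xi\,[P(\xi+r_z(\xi))-P(\xi+\rho_z(\xi))]\ge p_z\xi\,|P'(\xi)|\,[\rho_z(\xi)-r_z(\xi)]\ge0,$$

and $e_z(\hat\xi)=0$. Lemma 3 gives $\rho_z-r_z=o(\xi-\hat\xi)$, so $r_z'(\hat\xi)=\rho_z'(\hat\xi)$. It also gives $\phi'(\hat\xi)=L'(\hat\xi)=0$, which is the stated condition. □

## 4 Conclusion

In the credit model, the two endogenous functions in the objective are differentiable for different reasons. The continuation value is differentiable away from the risk-free limit because a shock with a density averages out countably many kinks. The price is differentiable at optimal risky choices because the cut-off is caught between contracts that would be honoured and contracts that would beat the optimum. Once the first fact is known, there are no cancelling kinks to untangle. Like CS, we rely on IID endowments, and we make no claim at the risk-free limit itself.

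## A Boundary Conditions

This appendix proves Lemma 5. It does not use Theorem 1.

*Proof of (i).* Suppose that along a bounded sequence of repayment states, with cash $w_n$ and optimal debts $a_n$, consumption $c_n$ tends to zero. The $a_n$ are bounded, since $a_n\le b_{\rm ponzi}$ and any negative $a_n$ equals $(c_n-w_n)/\beta$. Pass to a subsequence with $w_n\to w$ and $a_n\to a$.

Since $v(w_n)\ge A(x_{\min})$, we have $x_{\min}-w_n\le b^*$. So $(x_{\min}-w,x_{\min})$ is a repayment state with cash $w$. Consumption is positive there, so (1) gives $\liminf v(w_n)\ge v(w)>-\infty$.

For almost every $x$, $v$ is continuous at $x-a$. Dominated convergence gives $W(a_n)\to W(a)$. If $a>b^*$, it also gives $q(a_n)\to q(a)$, because indifference has probability zero by Lemma 4. If $a\le b^*$, then $\limsup q(a_n)a_n\le\beta a=q(a)a$, because $b^*\ge0$. In both cases $w+q(a)a\ge\lim c_n=0$. Therefore

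$$v(w)\ge u(w+q(a)a)+\beta W(a)\ge u(0)+\beta W(a)=\lim v(w_n)\ge v(w).$$

All these terms are equal and finite. So $a$ is optimal at $w$ and gives zero consumption, contrary to interiority. □

*Proof of (ii).* A borrower without debt can save $\beta\varepsilon$ today and choose zero debt tomorrow. Writing $\tilde x$ for tomorrow's endowment and using $W\ge\bar A$ and $s\ge0$,

$$V(0,x)-A(x)\ge u(x-\beta\varepsilon)-u(x)+\beta\,\mathbb E[u(\tilde x+\varepsilon)-u(\tilde x)]=\beta\varepsilon\,[\mathbb E u'(\tilde x)-u'(x)]+o(\varepsilon).$$

For each $x$ near $x_{\max}$, this is positive for small $\varepsilon>0$. Hence $W(0)>\bar A$. A debt $a$ with $y(a)=x_{\max}$ raises no revenue and has $W(a)=\bar A$, so it is strictly worse than zero debt. Thus every optimal $a$ has $y(a)<x_{\max}$, and so $q(a)>0$.

Finally, let $\bar b=\sup\{b\le b_{\rm ponzi}:q(b)>0\}\ge0$. No loan raises more than $\beta\bar b$, so any debt that is ever repaid is at most $x_{\max}+\beta\bar b$. Hence $a\le\bar b\le x_{\max}/(1-\beta)<b_{\rm ponzi}$. □
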